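\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\dS}{\mathrm d_{\mathrm S}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Recovery Guarantee\\ for One-Bit Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Wu and Liu bounded the number of noisy one-bit measurements that posterior sampling needs in terms of the approximate covering number of the signal distribution. Their bound allows the sampler to use a prior that is only close to that distribution in Wasserstein distance. We give a short, self-contained proof of their theorem. For each cap of the cover, we apply H\"older's inequality once, to three random variables whose product is one. The argument needs no hypothesis test, no concentration inequality, no preliminary theorem for matched priors, and no decomposition of the priors. It gives a slightly stronger statement, and at low noise it improves the dependence on the accuracy $\eta$ from $\eta^{-2}$ to $\eta^{-1}$. We also derive their lower bound from the Cauchy--Schwarz inequality and a packing argument.
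\end{abstract}

\section{Introduction}

In one-bit compressed sensing~\cite{boufounos}, each linear measurement of a signal is reduced to its sign. With noise added before quantization, the observation is
\begin{equation}\label{eq:model}
y=\sign(Ax^*+\xi)\in\{-1,+1\}^m .
\end{equation}
Here $x^*$ lies on the unit sphere $\Sph$, the matrix $A\in\mathbb R^{m\times n}$ has rows $a_i^\top$, and $\xi\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$. The signal is drawn from a distribution $R$, and $x^*$, $A$, $\xi$ are independent. The decoder knows only an approximation $P$ of $R$, such as a trained generative model, and it returns a sample $\widehat x$ from the posterior computed under $P$.

The main theorem of Ma, Wu and Liu~\cite[Theorem~3.1]{ma} says that $\widehat x$ is accurate once $m$ is of order $\Delta^{-2}\log N$, provided that $P$ is close enough to $R$. Here $N$ is the number of small caps needed to cover most of the mass of $R$, and $\Delta$ measures how well one sign separates near signals from far ones. The difficulty is that a small part of $P$ is completely unconstrained, and the data are not generated from $P$. One must show that the mismatch does not drive the posterior into that part. The published proof does so through a chain of reductions. This paper asks whether the failure probability can be bounded directly.

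\subsection{Related works}

Jalal, Karmalkar, Dimakis and Price~\cite{jalal} introduced approximate covering numbers and used them to analyze posterior sampling from linear Gaussian measurements. They first treat $P=R$ by separating a ball from the points far from it. They then transfer the bound across a $\mathcal W_\infty$ mismatch, and reach $\mathcal W_p$ mismatch by writing both priors as mixtures. Adcock and Huang~\cite{adcock} extended this analysis to general operators and noise. The pattern of a test followed by a change of measure is classical in Bayesian asymptotics; see Schwartz~\cite{schwartz} and Kleijn~\cite{kleijn}. That literature also contains arguments that use moment bounds in place of tests, such as Zhang's~\cite{zhang}.

The closest work is~\cite{ma}, which contains the only earlier proof of the one-bit theorem that we know. It follows the plan of~\cite{jalal}, with a Hamming distance test and a R\'enyi stability lemma. We take three things from it: the Hamming statistic, the use of H\"older's inequality with the likelihood ratio of the unquantized measurements, and the final Markov step over $A$. Discarding probability $2\delta$ under a coupling comes from~\cite{jalal}. We also use the exponential weights of Chernoff~\cite{chernoff}, and a cancellation in Bayes' formula known as the Nishimori identity~\cite{zdeborova}. Our contribution is the three-factor inequality~\eqref{eq:holder}, which treats separation and mismatch together and makes the intermediate results unnecessary.

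The lower bounds of~\cite{jalal,ma} rest on mutual information and a variant of Fano's inequality. We instead run the estimator on data that carry no information about the signal. This device underlies the $\chi^2$ bounds of Chen, Guntuboyina and Zhang~\cite{cgz} and the fractional covering bounds of Chen et al.~\cite{cfh}.

\subsection{Contributions}

All proofs are given in full, and no result of the works above is assumed.
\begin{itemize}
\item In Section~\ref{sec:upper}, we obtain the upper bound of~\cite{ma}, over its whole parameter range, from one H\"older inequality and a union bound. The recovery radius is no larger than in~\cite{ma}, and the mismatch condition is weaker.
\item In Section~\ref{sec:lower}, we obtain the lower bound of~\cite{ma}, with better constants and without mutual information. This part is not needed for the upper bound.
\end{itemize}

\section{Preliminaries}

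The notation largely follows~\cite{ma}. Logarithms are natural.

\begin{definition}[Geodesic distance and caps]
For $x,x'\in\Sph$, put $\dS(x,x'):=\frac1\pi\arccos\langle x,x'\rangle$, so that $\|x-x'\|_2=2\sin(\pi\dS(x,x')/2)$. The cap with center $v$ and radius $\eta$ is $\cB(v,\eta):=\{x\in\Sph:\dS(x,v)\le\eta\}$.
\end{definition}

\begin{definition}[Approximate covering number~\cite{jalal}]
$\Cov_{\eta,\delta}(R)$ is the least number of caps of radius $\eta$ whose union has $R$-measure at least $1-\delta$.
\end{definition}

\begin{definition}[Geodesic Wasserstein distance]
For $p\ge1$, $\mathcal W_{p,\mathrm{geo}}(R,P)$ is the infimum of $(\E[\dS(x,z)^p])^{1/p}$ over all couplings of $x\sim R$ and $z\sim P$. The infimum is attained because the sphere is compact.
\end{definition}

\begin{definition}[Separation gap~\cite{ma}]
For $u\in[0,1]$, let
\[
f_\sigma(u):=\frac1\pi\arccos\left(\frac{\cos(\pi u)}{\sqrt{1+\sigma^2}}\right).
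\]
This function is strictly increasing, with values in $(0,1)$. For $c>1$ and $0<u\le1/c$, put $\Delta_\sigma(c,u):=f_\sigma(cu)-f_\sigma(u)$.
\end{definition}

\begin{definition}[Likelihood and posterior sampling]
For $w\in\Sph$ and $b\in\{-1,+1\}^m$, let
\[
L_w(b,A):=\Pr_\xi\big(\sign(Aw+\xi)=b\big)=\prod_{i=1}^m\Phi\left(\frac{b_ia_i^\top w}{\sigma}\right),
\qquad
L_P(b,A):=\int L_w(b,A)\,dP(w),
\]
where $\Phi$ is the standard normal distribution function. Both are positive. The posterior is
\begin{equation}\label{eq:bayes}
P(F\mid b,A):=\frac1{L_P(b,A)}\int_F L_w(b,A)\,dP(w).
\end{equation}
Posterior sampling draws $\widehat x\sim P(\cdot\mid y,A)$ using fresh randomness.
\end{definition}

\section{Main results}

We state the two bounds and their lemmas here, and prove them in the appendices. We call $A$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables.

\subsection{Upper bound}\label{sec:upper}

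Throughout this subsection $A$ is Gaussian.

\begin{theorem}[Upper bound for posterior sampling]\label{thm:upper}
Let $p\ge1$, $\eta>0$ and $\delta,\zeta\in(0,1)$. Let $R,P$ be distributions on $\Sph$ with $\mathcal W_{p,\mathrm{geo}}(R,P)\le\rho$, and put
\[
\varepsilon:=\rho/\delta^{1/p},\qquad \bar\eta:=\eta+\varepsilon,\qquad r:=2\sin(\pi\varepsilon/2).
\]
Let $c>1$ satisfy $(c+1)\bar\eta\le1$, write $\Delta:=\Delta_\sigma(c,\bar\eta)$, and suppose that
\begin{equation}\label{eq:hyp}
\frac{r^2}{\sigma^2}\le\frac{\Delta^2}{2}
\qquad\text{and}\qquad
m\ge\frac{6\log\Cov_{\eta,\delta}(R)+12\log(1/\zeta)}{\Delta^2}.
\end{equation}
Let $x^*\sim R$ and $\widehat x\sim P(\cdot\mid y,A)$. Then, with probability at least $1-\zeta$ over $A$,
\begin{equation}\label{eq:concl}
\Pr\big(\dS(x^*,\widehat x)\ge c\bar\eta+\eta\ \big|\ A\big)\le2\delta+\zeta .
\end{equation}
Moreover,
\begin{equation}\label{eq:rate}
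\frac1{\Delta^2}\le\frac1{(c-1)^2}\left(\frac1{\eta^2}+\frac{\sigma^2}{4\eta^4}\right).
\end{equation}
Thus, for fixed $c$ and $\varepsilon=O(\eta)$, the radius in~\eqref{eq:concl} is $O(\eta)$, and the condition on $m$ is met with
\[
m=\begin{cases}
O\big((\log\Cov_{\eta,\delta}(R)+\log(1/\zeta))\,\eta^{-2}\big),&\sigma\lesssim\eta,\\[1mm]
O\big((\log\Cov_{\eta,\delta}(R)+\log(1/\zeta))\,\sigma^2\eta^{-4}\big),&\sigma\gtrsim\eta.
\end{cases}
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~3.1 of~\cite{ma} assumes $\delta<1/4$, $c>1$, $(c+1)\bar\eta+\varepsilon<1$, $r^2/\sigma^2\le\Delta^2/6$, and
\[
m\ge C\Delta^{-2}\big(\log\Cov_{\eta,\delta}(R)+\log2+\log(1/\zeta)\big),
\]
where its proof takes $C=48$. These hypotheses imply ours for any $C\ge12$. Its conclusion is~\eqref{eq:concl} with the radius $(c+1)\bar\eta+\varepsilon$, which exceeds ours by $2\varepsilon$, together with the same two rates. Theorem~\ref{thm:upper} therefore contains it.
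\end{remark}

We now describe the proof. For a center $v\in\Sph$, count the observed signs that differ from the noiseless signs of $v$:
\[
K_v(b,A):=\#\{i:\ b_i\ne\sign(a_i^\top v)\}.
\]
The law of this count follows from the classical random hyperplane identity (compare~\cite[Lemma~3.2]{ma}).

\begin{lemma}[Law of the disagreement count]\label{lem:binomial}
For fixed $w,v\in\Sph$, the variable $K_v(\sign(Aw+\xi),A)$ is binomial with parameters $m$ and $f_\sigma(\dS(w,v))$.
\end{lemma}

The next lemma is the main step. It bounds the probability that the signal is near $v$ while the sample is far from $v$, and it applies directly to mismatched priors.

\begin{lemma}[One-cap bound]\label{lem:cap}
Let $(x^*,z)$ be any coupling of $R$ and $P$, independent of $(A,\xi)$. Let $y$ be given by~\eqref{eq:model}, and let $\widehat x\sim P(\cdot\mid y,A)$. Fix $v\in\Sph$ and $0\le s<t\le1$, put $\Delta:=f_\sigma(t)-f_\sigma(s)$, and let $r\ge0$ satisfy $r^2/\sigma^2\le\Delta^2/2$. Then the event
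\[
\cE:=\big\{\dS(x^*,v)\le s,\quad\|x^*-z\|_2\le r,\quad\dS(\widehat x,v)\ge t\big\}
\]
has probability at most $e^{-m\Delta^2/6}$.
\end{lemma}

To see the idea, write $K=K_v(y,A)$ and take $\theta>1$. Let $\Lambda$ be the likelihood ratio of $x^*$ to $z$ for the unquantized measurements. The three variables
\[
\theta^K,\qquad\Lambda,\qquad\theta^{-K}\Lambda^{-1}
\]
have product one, and each of the three conditions in $\cE$ controls the mean of one of them. For the last variable, the weight $\Lambda^{-1}$ turns the law of $y$ into $L_P$, which cancels the denominator in~\eqref{eq:bayes}. H\"older's inequality then gives the lemma. Theorem~\ref{thm:upper} follows by summing over the centers of a cover of $R$.

\begin{remark}[Steps that are no longer needed]
The proof in~\cite{ma} has five further stages after the hyperplane identity:
\begin{enumerate}
\item It builds a near--far test with Hoeffding's inequality (Lemma~3.3 there).
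\item It proves a matched-prior theorem by partitioning the cover and splitting the posterior into near, middle and far parts (Lemma~3.4).
\item It proves a transfer lemma using H\"older's inequality, R\'enyi data processing and Jensen's inequality (Lemma~3.5).
\item It imports from~\cite{jalal} a decomposition involving five auxiliary distributions (Lemma~A.1).
\item It moves the cover from $R$ to a component of $P$ and combines the bounds (Lemma~A.2).
\end{enumerate}
Our proof neither uses nor reproves any of these five statements. From their proofs it keeps one Gaussian integral and the inequalities of H\"older and Markov. Since the cover stays with $R$, we also save $2\varepsilon$ in the radius.
\end{remark}

The complete proof is in Appendix~\ref{app:upper}. The improvement to $\eta^{-1}$ at low noise is in Remark~\ref{rem:fast} there.

\subsection{Lower bound}\label{sec:lower}

Here $A$ is either deterministic or Gaussian. With $\|A\|_{2,\infty}:=\max_i\|a_i\|_2$, put
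\[
\kappa:=\frac{2\|A\|_{2,\infty}^2}{\pi\sigma^2}\quad\text{($A$ deterministic)},
\qquad
\kappa:=\frac2\pi\arcsin\frac1{1+\sigma^2}\quad\text{($A$ Gaussian)}.
\]

\begin{theorem}[Lower bound for any estimator]\label{thm:lower}
Let $0<\eta\le1/2$, $0<\delta<1/4$ and $x^*\sim R$. Suppose that a possibly randomized estimator $\widehat x\in\Sph$, computed from $(y,A)$, satisfies $\Pr(\dS(x^*,\widehat x)\le\eta)\ge1-\delta$. Then
\[
m\kappa\ge\log\Cov_{2\eta,4\delta}(R)-\log(16/9).
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
In this notation, Theorem~3.6 of~\cite{ma} asserts, for $\eta<1/3$ and $\delta<0.1$, that
\[
m\kappa\ge\frac{0.072}{\log2}\big(\log\Cov_{3\eta,4\delta}(R)+\log(6\delta)-25\big).
\]
This is trivial when the bracket is negative. Otherwise it follows from Theorem~\ref{thm:lower}, because $0.072<\log2$ and $\Cov_{3\eta,4\delta}(R)\le\Cov_{2\eta,4\delta}(R)$.
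\end{remark}

The proof compares $y$ with a string of fair coin flips, through the following bound.

\begin{lemma}[Second moment of the likelihood]\label{lem:second}
For every $x\in\Sph$, we have $\E_A\big[2^m\sum_bL_x(b,A)^2\big]\le e^{m\kappa}$.
\end{lemma}

By this lemma, an estimator that recovers $x$ also lands near $x$ with probability at least of order $e^{-m\kappa}$ when it is fed coin flips. That can happen for only $O(e^{m\kappa})$ well-separated points $x$. Appendix~\ref{app:lower} gives the details.

\section{Conclusion}

The recovery guarantee of Ma, Wu and Liu follows from two binomial generating functions and one Gaussian integral, joined by H\"older's inequality. Their lower bound follows from a second moment and a packing. As in~\cite{ma}, the upper bound concerns exact posterior sampling, and the two bounds match in their logarithmic dependence on the covering number but not in their dependence on $\eta$ and $\sigma$. We do not address approximate samplers or adversarial noise.

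\appendix

\section{Upper bound proofs}\label{app:upper}

\paragraph{Proof roadmap.} We find the law of the disagreement count, bound the failure probability for one cap, and sum over the caps.

\subsection{Proof of Lemma~\ref{lem:binomial}}

Let $g$ be a standard Gaussian vector and let $u,u'$ be nonzero vectors. The projection of $g$ onto a plane containing $u$ and $u'$ has a uniform direction, so
\begin{equation}\label{eq:angle}
\Pr\big(\sign\langle g,u\rangle\ne\sign\langle g,u'\rangle\big)=\frac1\pi\arccos\frac{\langle u,u'\rangle}{\|u\|_2\|u'\|_2}.
\end{equation}
Take $g=(a_i,\xi_i/\sigma)$, $u=(w,\sigma)$ and $u'=(v,0)$. This shows that row $i$ is counted with probability $f_\sigma(\dS(w,v))$. The rows are independent. \qed

\subsection{Proof of Lemma~\ref{lem:cap}}

Put $\alpha:=f_\sigma(s)$ and $\beta:=f_\sigma(t)$, so that $0<\alpha<\beta<1$. Let $\varphi$ be the density of $\xi$, and define
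\[
K:=K_v(y,A),\qquad h:=A(x^*-z),\qquad
\Lambda:=\frac{\varphi(\xi)}{\varphi(\xi+h)}=\exp\left(\frac{2\langle\xi,h\rangle+\|h\|_2^2}{2\sigma^2}\right).
\]
For any $\theta>1$, H\"older's inequality with exponents $(3,3,3)$ gives
\begin{equation}\label{eq:holder}
\Pr(\cE)^3\le\E\big[\theta^K\one_{\cE}\big]\cdot\E\big[\Lambda\one_{\cE}\big]\cdot\E\big[\theta^{-K}\Lambda^{-1}\one_{\cE}\big].
\end{equation}
In each factor we keep only one of the three conditions that define $\cE$.

\paragraph{First factor: $\dS(x^*,v)\le s$.} Given such an $x^*$, Lemma~\ref{lem:binomial} shows that $K$ is binomial with success probability at most $\alpha$. Hence
\[
\E\big[\theta^K\one_{\cE}\big]\le(1-\alpha+\alpha\theta)^m .
\]

\paragraph{Second factor: $\|x^*-z\|_2\le r$.} Averaging $\Lambda$ over $\xi$ gives $\exp(\|h\|_2^2/\sigma^2)$. Given $(x^*,z)$, the coordinates of $h$ are independent $\mathcal N(0,\|x^*-z\|_2^2)$ variables. Since $2r^2/\sigma^2\le\Delta^2<1$, the moment generating function of $\chi^2_m$ yields
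\[
\E\big[\Lambda\one_{\cE}\big]\le(1-2r^2/\sigma^2)^{-m/2}\le(1-\Delta^2)^{-m/2}.
\]

\paragraph{Third factor: $\widehat x\in F:=\{w:\dS(w,v)\ge t\}$.} We have $y=\sign(Az+\xi+h)$ and $\Lambda^{-1}\varphi(\xi)=\varphi(\xi+h)$. So, for each sign vector $b$,
\[
\E\big[\Lambda^{-1}\one\{y=b\}\ \big|\ x^*,z,A\big]=\int\one\{\sign(Az+\xi+h)=b\}\,\varphi(\xi+h)\,d\xi=L_z(b,A).
\]
Averaging over $z\sim P$, which is independent of $A$, gives $L_P(b,A)$. Therefore
\begin{align*}
\E\big[\theta^{-K}\Lambda^{-1}\one_{\cE}\big]
&\le\E_A\sum_b\theta^{-K_v(b,A)}\,L_P(b,A)\,P(F\mid b,A)\\
&=\int_F\E_A\sum_b\theta^{-K_v(b,A)}\,L_w(b,A)\,dP(w)
\ \le\ (1-\beta+\beta/\theta)^m .
\end{align*}
The equality is~\eqref{eq:bayes}. In the last step, the integrand is the mean of $\theta^{-K}$ when the signal is $w$. For $w\in F$, Lemma~\ref{lem:binomial} makes this count binomial with success probability at least $\beta$.

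\paragraph{Choice of $\theta$.} Let $\lambda_+:=\sqrt{\beta(1-\alpha)}$, $\lambda_-:=\sqrt{\alpha(1-\beta)}$ and $\theta:=\lambda_+/\lambda_->1$. Then $\lambda_+^2-\lambda_-^2=\Delta$, and $\lambda_++\lambda_-\le1$ by the AM--GM inequality. Thus $\lambda_+-\lambda_-\ge\Delta$, and
\[
(1-\alpha+\alpha\theta)(1-\beta+\beta/\theta)=1-\lambda_+^2-\lambda_-^2+2\lambda_+\lambda_-=1-(\lambda_+-\lambda_-)^2\le1-\Delta^2 .
\]
Inserting the three bounds into~\eqref{eq:holder} gives $\Pr(\cE)^3\le(1-\Delta^2)^{m/2}\le e^{-m\Delta^2/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $N:=\Cov_{\eta,\delta}(R)$, and let $v_1,\dots,v_N$ be the centers of a corresponding cover. Take an optimal coupling $(x^*,z)$ of $R$ and $P$, independent of $(A,\xi)$. Markov's inequality gives $\Pr(\dS(x^*,z)>\varepsilon)\le\delta$; if $\rho=0$, this probability is zero. So the event
\[
\mathcal G:=\Big\{\min_j\dS(x^*,v_j)\le\eta,\quad\dS(x^*,z)\le\varepsilon\Big\}
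\]
has probability at least $1-2\delta$, and it is independent of $A$.

Let $\cE_j$ be the event of Lemma~\ref{lem:cap} with $v=v_j$, $s=\bar\eta$ and $t=c\bar\eta$. Suppose that $\mathcal G$ occurs and $\dS(x^*,\widehat x)\ge c\bar\eta+\eta$. Then $\|x^*-z\|_2\le r$, and some $v_j$ lies within $\eta\le\bar\eta$ of $x^*$. The triangle inequality gives $\dS(\widehat x,v_j)\ge c\bar\eta$, so $\cE_j$ occurs. Hence
\[
\Pr\big(\dS(x^*,\widehat x)\ge c\bar\eta+\eta\ \big|\ A\big)\le2\delta+\sum_{j=1}^N\Pr(\cE_j\mid A).
\]
By Lemma~\ref{lem:cap} and~\eqref{eq:hyp}, the sum has mean at most $Ne^{-m\Delta^2/6}\le\zeta^2$. By Markov's inequality, it exceeds $\zeta$ with probability at most $\zeta$. This proves~\eqref{eq:concl}.

Finally, $(c+1)\bar\eta\le1$ implies $[\bar\eta,c\bar\eta]\subseteq[\eta,1-\eta]$, where $\sin(\pi u)\ge2\eta$. Integrating $f_\sigma'$ gives
\[
\Delta=\int_{\bar\eta}^{c\bar\eta}\frac{\sin(\pi u)}{\sqrt{\sigma^2+\sin^2(\pi u)}}\,du\ge(c-1)\eta\cdot\frac{2\eta}{\sqrt{\sigma^2+4\eta^2}},
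\]
which is~\eqref{eq:rate}. \qed

\begin{remark}[A better rate at low noise]\label{rem:fast}
The bound in Lemma~\ref{lem:cap} uses the value of $\Delta$ only through $0<\Delta\le\lambda_+-\lambda_-<1$. So~\eqref{eq:concl} remains true if $\Delta$ is replaced in~\eqref{eq:hyp} by $\Gamma:=\lambda_+-\lambda_-\ge\Delta$, computed with $\alpha=f_\sigma(\bar\eta)$ and $\beta=f_\sigma(c\bar\eta)$. We have $\Gamma=\Delta/(\lambda_++\lambda_-)\ge\Delta/(2\sqrt\beta)$. Also $\beta\le\sigma+c\bar\eta$, because $f_\sigma(0)=\frac1\pi\arctan\sigma$ and $f_\sigma'\le1$. Hence $\Gamma^{-2}\le4(\sigma+c\bar\eta)\Delta^{-2}$. For fixed $c$ and $\sigma,\varepsilon=O(\eta)$, it follows from~\eqref{eq:rate} that
\[
m=O\big((\log\Cov_{\eta,\delta}(R)+\log(1/\zeta))\,\eta^{-1}\big)
\]
measurements suffice under the same mismatch condition. The factor $\eta^{-1}$ is the one known for noiseless recovery of sparse vectors~\cite{jacques}.
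\end{remark}

\section{Lower bound proofs}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:second}}

With $q_i:=\Phi(a_i^\top x/\sigma)$, we have
\[
2^m\sum_bL_x(b,A)^2=\prod_{i=1}^m2\big(q_i^2+(1-q_i)^2\big).
\]
The factors are independent, so it suffices to show that each has mean at most $1+\kappa$.

If $A$ is deterministic, the $i$th factor equals $1+(2q_i-1)^2$. Since $\Phi'\le1/\sqrt{2\pi}$, we have $(2q_i-1)^2\le2\|a_i\|_2^2/(\pi\sigma^2)\le\kappa$.

If $A$ is Gaussian, $\E[q_i^2+(1-q_i)^2]$ is the probability that $a_i^\top x+\xi_i$ and $a_i^\top x+\xi_i'$ have the same sign, where $\xi_i'$ is an independent copy of $\xi_i$. By~\eqref{eq:angle} with $u=(x,\sigma,0)$ and $u'=(x,0,\sigma)$, this probability is $1-\frac1\pi\arccos\frac1{1+\sigma^2}=\frac{1+\kappa}2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $T(\cdot\mid b,A)$ be the law of the estimate on input $(b,A)$. Let $\mu:=\E_A\big[2^{-m}\sum_bT(\cdot\mid b,A)\big]$ be its law when the signs are fair coin flips. The probability of success on the signal $x$ is
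\[
\psi(x):=\E_A\sum_bL_x(b,A)\,T\big(\cB(x,\eta)\mid b,A\big).
\]
The Cauchy--Schwarz inequality, the bound $T^2\le T$ and Lemma~\ref{lem:second} give
\[
\psi(x)^2\le e^{m\kappa}\,\mu\big(\cB(x,\eta)\big).
\]
Since $\int(1-\psi)\,dR\le\delta$, Markov's inequality shows that $S:=\{x:\psi(x)\ge3/4\}$ has $R(S)\ge1-4\delta$. Points of $S$ at pairwise distances greater than $2\eta$ have disjoint $\eta$-caps, each of $\mu$-measure at least $\frac9{16}e^{-m\kappa}$. Any family of such points therefore has at most $\frac{16}9e^{m\kappa}$ members. The $2\eta$-caps around a maximal family cover $S$, so $\Cov_{2\eta,4\delta}(R)\le\frac{16}9e^{m\kappa}$. \qed

\end{document}
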